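# Local Smoothings of the Distance Kernel and Their Optimal Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative distance kernel $-\|x-y\|$ fails to be smooth only on the diagonal, but the smoothed kernels of Rux, Quellmalz and Steidl change it at all distances when $d\ge2$. We ask how smooth a conditionally positive definite kernel can be if its gradient must agree with that of the distance kernel, up to a tolerance $\delta$, at distances beyond $R$. For $\delta=0$, we represent the unique optimal kernel by two exit times of a Brownian motion in $\mathbb R^{d+2}$ and deduce that it is concave. The Lipschitz constant of its gradient is asymptotic to $\sqrt{2d/\pi}/R$. Our main result gives the sharp asymptotic constant whenever $d\to\infty$ and $\delta\to0$, at any relative speed. It passes along an explicit curve from $\sqrt{8\log(1/\delta)}/(\pi R)$ to $\sqrt{2d/\pi}/R$, and requiring concavity does not change it.

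## 1 Introduction

The maximum mean discrepancy (MMD) of the negative distance kernel is used in statistics [20] and, owing to fast slicing algorithms, in generative modeling [12]. The standard theory of its Wasserstein gradient flows would need a kernel with Lipschitz continuous gradient [1]. Rux, Quellmalz and Steidl [18] therefore smooth the kernel.

On the line, they convolve $\mathrm{abs}=|\cdot|$ with a B-spline $M_k$ of even order. The result is convex, equals $\mathrm{abs}$ outside an interval, and its negative is conditionally positive definite. They show that the last property fails for the Huber function and for $(\mathrm{abs}*M_2)(\|\cdot\|)$ in higher dimensions. A Riemann–Liouville transform restores it, but gives up locality.

Local changes of kernels have been used for other purposes, by Onsager [16] for Coulomb energies and by Ball [3] for eigenvalues of distance matrices. On the Fourier side they lead to Beurling–Selberg minorants. Carneiro and Littmann [4, 5] found the extremal minorants of powers and Gaussians, and Cohn and de Courcy-Ireland [6] proved positive definiteness of the Gaussian ones. Approximately local smoothings underlie Ewald summation [7], for which the Fourier truncation error in three dimensions was recently optimized in [13]. Optimal convex smoothings without a definiteness constraint are described in [19].

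In this paper, we show that locality, convexity and conditional positive definiteness are compatible in every dimension, and we determine the best possible Lipschitz constant. For exact locality, and with convexity ignored, the Fourier transform turns this problem into a case of [4, Thm. 3]. There our contributions are the Brownian representation of the optimizer, its convexity, and the sharp growth of the constant. A positive tolerance removes the band limitation on which [4, 5] rest. We treat this case by the Mellin transform and a maximum principle, tools that were also used for the high-dimensional Cohn–Elkies program in [17].

Section 2 states the problem and collects facts on Bessel functions. Section 3 explains the two negative examples of [18] by a sharp threshold. Section 4 extends B-spline smoothing to $\mathbb R^d$, and Section 5 shows that its first member is optimal. Section 6 contains the main result, and Section 7 draws consequences for MMDs. The proofs are collected in Appendix A.

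## 2 Preliminaries

A continuous even function $\Phi\colon\mathbb R^d\to\mathbb R$ belongs to $\mathrm{CP}_1(\mathbb R^d)$ if $\sum_{j,k}c_jc_k\Phi(x_j-x_k)\ge0$ whenever $\sum_jc_j=0$. For $R>0$ and $0\le\delta<1$, we call $\Psi$ an *$(R,\delta)$-smoothing* if $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$, the gradient of $\Psi$ is Lipschitz continuous, and
$$\Big\|\nabla\Psi(x)-\frac{x}{\|x\|}\Big\|\le\delta\qquad\text{for all }\|x\|\ge R .$$
We study
$$\Lambda_d(\delta):=\inf\{R\operatorname{Lip}(\nabla\Psi):\Psi\text{ is an }(R,\delta)\text{-smoothing}\},$$
which by scaling does not depend on $R$. The infimum over convex radial $\Psi$ is denoted by $\Lambda_d^{\rm cvx}(\delta)$. Without conditional positive definiteness, the Huber function would give the value $1$ for $\delta=0$ in every dimension.

We write $\hat g(\omega)=\int e^{-i\langle x,\omega\rangle}g(x)\,dx$, let $\xi$ be uniformly distributed on $\mathbb S^{d-1}$, and put
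$$\nu:=\frac d2,\qquad a:=\frac{d+1}2,\qquad b_d:=\frac{\Gamma(a)}{\sqrt\pi\,\Gamma(\nu+1)},\qquad A(t):=\Gamma(\nu+1)\Big(\frac2t\Big)^{\nu}J_\nu(t).$$
Then $A(\|\cdot\|)$ is the Fourier transform of the uniform distribution on $\mathbb S^{d+1}$, and each derivative of $A$, including $A$ itself, is $\mathcal O((1+t)^{-a})$. By [21, §13.24], for $0<\operatorname{Re}z<a$,
$$z\int_0^\infty A(t)\,t^{z-1}\,dt=\mathcal K(z):=2^z\,\frac{\Gamma(1+z/2)\,\Gamma(\nu+1)}{\Gamma(\nu+1-z/2)}.\tag{1}$$
Let $j_1<j_2<\dots$ be the positive zeros of $J_\nu$, and let $w_l:=2/(j_lJ_{\nu+1}(j_l)^2)$.

**Theorem 2.1** ([8, 11]). *If $E$ is an even entire function of exponential type at most $2$ with $t^{2a}E(t)\in L^1(0,\infty)$, then*
$$\int_0^\infty t^{2a}E(t)\,dt=\sum_{l\ge1}w_l\,j_l^{2a}E(j_l).$$

The next lemma is a standard consequence of the Lévy–Khintchine formula.

**Lemma 2.2.** *Suppose that $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$ and that $\nabla\Psi$ is Lipschitz continuous. Then $\Psi\in\mathcal C^2$, the function $\Delta\Psi$ is positive definite, and $\operatorname{Lip}(\nabla\Psi)=\|\nabla^2\Psi(0)\|$. A radial function $\Psi=\psi(\|\cdot\|)$ satisfies the assumptions if and only if*
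$$h(r):=\frac{\psi'(r)}r=\int_{[0,\infty)}A(rt)\,d\beta(t)\tag{2}$$
*for a finite positive measure $\beta$. In this case $\operatorname{Lip}(\nabla\Psi)=\beta([0,\infty))$.*

## 3 Smoothing by Truncated Powers

The simplest convex local smoothings of the absolute value are
$$f_p(r):=r+\tfrac1p(1-r)_+^p,\qquad r\ge0,\ p\ge2.$$
Here $f_2$ is the Huber function plus a constant, and $f_3=\mathrm{abs}*M_2$. Hence [18, Cor. 3.5 and Lem. 4.1] concern the first two integer members of this family.

**Proposition 3.1.** *For real $p\ge2$, we have $-f_p(\|\cdot\|)\in\mathrm{CP}_1(\mathbb R^d)$ if and only if $p\ge\frac{d+5}2$. The gradient then has Lipschitz constant $p-1$.*

Sufficiency rests on the Askey–Golubov theorem [2, 10]. Necessity uses the principle, see [9], that regularity of a radial positive definite function at the origin forces higher regularity elsewhere. The proposition gives $\Lambda_d^{\rm cvx}(0)\le\frac{d+3}2$, which is far from optimal for large $d$.

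## 4 B-Spline Smoothing of the Euclidean Norm

Let $(B_s)$ be Brownian motion in $\mathbb R^{d+2}$ with generator $\Delta$ and $B_0=0$. The times
$$S_0:=0,\qquad S_k:=\inf\{s>S_{k-1}:\|B_s-B_{S_{k-1}}\|=1\}$$
are those of a walk on spheres [15]. For even $k\ge2$, set
$$m_k(t):=A(t)^k\,T_k(t),\qquad T_k(t):=\frac1{\Gamma(a)}\int_0^\infty\mathbb E\big[(v+t^2S_k)^{a-1}\big]e^{-v}\,dv,$$
and define $\Psi_k:=\psi_k(\|\cdot\|)$ on $\mathbb R^d$ by
$$\psi_k'(r)=b_d\,r\int_0^\infty A(rt)\,m_k(t)\,dt,\qquad\psi_k(k)=k.\tag{3}$$

**Theorem 4.1.** *For $d\ge1$ and even $k\ge2$, the following holds.*

i) *$\Psi_k(x)=\|x\|$ for $\|x\|\ge k$. Everywhere, $\Psi_k\ge\|\cdot\|$ and $0\le\psi_k'\le1$.*

ii) *$\Psi_k$ is convex.*

iii) *$0\le m_k\le1$, $-\Psi_k\in\mathrm{CP}_1(\mathbb R^d)$ and $\Psi_k\in\mathcal C^{2+(k-2)a}(\mathbb R^d)$.*

iv) *For odd $d$, $T_k$ is the Taylor polynomial of $A^{-k}$ of degree $d-1$. For $d=1$, we have $\Psi_k=\mathrm{abs}*\frac12M_k(\cdot/2)$.*

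**Example 4.2.** For $d=3$, we have $T_2(t)=1+t^2/5$. Thus $\Psi_2$ arises by averaging $\|x\|-\frac2{5\|x\|}$ twice over unit balls, which gives
$$\psi_2(r)=\frac{96}{175}+\frac{3r^2}5-\frac{3r^3}{40}-\frac{r^4}{20}+\frac{3r^5}{200}-\frac{r^7}{4480},\qquad0\le r\le2.$$

## 5 The Optimal Local Smoothing

The function $t^{-d-1}(1-m_2(t))$ turns out to be the extremal minorant of $t^{-d-1}$ from [4]. The inequality in the next theorem follows from the usual quadrature argument for such minorants. By Theorem 4.1 ii), the optimizer also solves the problem with the convexity constraint.

**Theorem 5.1.** *Up to an additive constant, $\Psi_2$ is the unique minimizer of $\operatorname{Lip}(\nabla\Psi)$ among all $(2,0)$-smoothings, radial or not. We have*
$$\Lambda_d(0)=\Lambda_d^{\rm cvx}(0)=2b_d\kappa_d,\qquad\kappa_d:=\frac{\pi a}2-\sum_{l\ge1}(w_l-\pi).$$
*If $y_{\nu,1}$ is the first positive zero of $Y_\nu$, then $y_{\nu,1}\le\kappa_d\le j_1-\frac\pi2$. In particular,*
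$$\Lambda_d(0)=\sqrt{2d/\pi}\,\big(1+\mathcal O(d^{-2/3})\big).$$

For example, $\Lambda_1(0)=2$, $\Lambda_3(0)=\frac{12}5$ and $\Lambda_5(0)=\frac{400}{147}$. On the line, the choice $\mathrm{abs}*M_2$ of [18] is therefore optimal.

## 6 Approximately Local Smoothings

For $y>0$, define
$$W(y):=\int_0^y\arctan\frac1s\,ds=\frac12\log(1+y^2)+y\arctan\frac1y,\qquad\operatorname{Ti}_2(y):=\int_0^y\frac{\arctan s}s\,ds.$$
The function $W$ is an increasing bijection of $(0,\infty)$. Our main result reads as follows.

**Theorem 6.1.** *Let $d\to\infty$ and $\delta\to0$ in any way, with $\delta>0$, and define $y$ by $\log\frac1\delta=\frac d2W(y)$. Then*
$$\Lambda_d(\delta)\sim\Lambda_d^{\rm cvx}(\delta)\sim\sqrt{\frac{2d}\pi}\;\exp\Big(-\frac1\pi\operatorname{Ti}_2\Big(\frac1y\Big)\Big).$$

Since $\operatorname{Ti}_2(1/y)=\operatorname{Ti}_2(y)-\frac\pi2\log y$ and $W(y)\sim\frac\pi2y$ as $y\to0$, we can read off the two ends of the curve.

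**Corollary 6.2.** *In the setting of Theorem 6.1,*
$$\Lambda_d(\delta)\sim\frac{\sqrt8}\pi\sqrt{\log(1/\delta)}\quad\text{if }\frac{\log(1/\delta)}d\to0,\qquad\Lambda_d(\delta)\sim\sqrt{\frac{2d}\pi}\quad\text{if }\frac{\log(1/\delta)}d\to\infty.$$

**Remark 6.3.** We compare this with two known smoothings.

i) Ewald's choice $\psi'(r)=\operatorname{erf}(cr)$ is admissible in every dimension. To reach the tolerance $\delta$, it needs $R\operatorname{Lip}(\nabla\Psi)\sim\frac2{\sqrt\pi}\sqrt{\log(1/\delta)}$. It thus misses the optimum by the factor $\sqrt{\pi/2}$ even in the first regime.

ii) Normalized to slope one, the kernels of [18] have $\psi(r)=\mathbb Ef(r\xi_1)/\mathbb E|\xi_1|$, where $f=\mathrm{abs}*u$ and $u$ is an even probability density with compact support. For fixed $u$ and $d\ge2$,
$$1-\psi'(r)=\frac{\mathbb E\big[|\xi_1|(1-f'(r|\xi_1|))\big]}{\mathbb E|\xi_1|}\sim\frac c{r^2},\qquad r\to\infty,$$
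with $c>0$. They therefore need $R\operatorname{Lip}(\nabla\Psi)\asymp\delta^{-1/2}$.

## 7 MMDs and Wasserstein Gradient Flows

For probability measures $\mu,\mu'$ with finite second moments, the squared MMD of a kernel $K$ is $\mathcal D_K^2(\mu,\mu')=\iint K\,d(\mu-\mu')\,d(\mu-\mu')$. The velocity field of its gradient flow is $v_K(x)=-\int\nabla_xK(x,y)\,d(\mu-\mu')(y)$. We compare
$$K_R(x,y):=-\tfrac R2\Psi_2\big(\tfrac2R(x-y)\big)\qquad\text{and}\qquad K_0(x,y):=-\|x-y\|,$$
where the gradient of $K_0$ is set to zero on the diagonal.

**Corollary 7.1.** *$\mathcal D_{K_R}$ is a metric, and*
$$0\le\mathcal D_{K_0}^2-\mathcal D_{K_R}^2\le2R,\qquad\|v_{K_R}(x)-v_{K_0}(x)\|\le(\mu+\mu')(\{y:\|x-y\|<R\}).$$
*If $\mu-\mu'$ has a density $\rho\in L^2$, then $2R$ can be replaced by $V_dR^{d+1}\|\rho\|_{L^2}^2$, where $V_d$ is the volume of the unit ball.*

The kernel $K_R(x,y)-K_R(x,0)-K_R(0,y)$ has the same MMD, is positive definite, and has a Lipschitz continuous gradient. By [1], as quoted in [18, Prop. 7.1], its Wasserstein gradient flow exists, is unique, and is approximated by the explicit Euler scheme on bounded time intervals. An Euler step for empirical measures coincides with that of $K_0$ if all nonzero distances between the points are at least $R$.

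## 8 Conclusions

The distance kernel can be smoothed inside a ball without losing concavity or conditional positive definiteness. The smallest Lipschitz constant has order $\sqrt{\min\{d,\log(1/\delta)\}}/R$ when both quantities in the minimum are large, and we have found its sharp asymptotics. The exact optimizer for fixed $d$ and $\delta>0$ remains open. We have not tested the new kernels numerically.

## Appendix A Proofs

### Proofs from Sections 2 and 3

The function $\Omega(t):=\mathbb E\cos(t\xi_1)$ satisfies $\Omega'=-\frac tdA$ and $\Omega=A+\frac tdA'$, as the power series show.

**Proof of Lemma 2.2.** By the Lévy–Khintchine formula,
$$\Psi(x)=\Psi(0)+\tfrac12x^\top Qx+\int(1-\cos\langle x,\omega\rangle)\,d\Pi(\omega)$$
with $Q\succeq0$ and a symmetric positive measure $\Pi$ on $\mathbb R^d\setminus\{0\}$. Since $\Psi(x)-\Psi(0)=\mathcal O(\|x\|^2)$, Fatou's lemma shows that $\Pi$ has finite second moments. Hence
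$$\nabla^2\Psi(x)=Q+\int\omega\omega^\top\cos\langle x,\omega\rangle\,d\Pi(\omega),$$
which gives the first assertions.

If $\Psi$ is radial, then $Q=qI$ and $\Pi$ is rotation invariant. We obtain (2) by letting $\beta$ consist of the mass $q$ at zero and the image of $\frac1d\|\omega\|^2\Pi$ under $\|\cdot\|$. Every finite positive $\beta$ arises in this way. ∎

**Proof of Proposition 3.1.** Let $p-2\ge a$. By [2, 10], $(1-\|\cdot\|)_+^{p-2}$ is positive definite on $\mathbb R^d$. Thus $f_p''(r)=\int\Omega(rt)\,d\beta_0(t)$ with a positive measure $\beta_0$ of mass $p-1$. Since $f_p'(0)=0$ and
$$\frac1t\int_0^t\Omega(s)\,ds=\frac1dA(t)+\frac{d-1}d\int_0^1A(st)\,ds,$$
the function $h(r)=f_p'(r)/r$ has the form (2) with the same mass.

Conversely, suppose that $h(r)=(1-(1-r)_+^{p-1})/r$ has the form (2). As $\sup_{t\ge1}A(t)<1$, we get
$$\beta([T,\infty))\le C\big(h(0)-h(1/T)\big)\le C/T.$$
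Fix an integer $n>a+1$, and let $D_\varepsilon^n$ be the $n$-th forward difference with step $\varepsilon\le\frac12$. The decay of $A$ and $A^{(n)}$ and a dyadic decomposition give
$$|D_\varepsilon^nh(1-\varepsilon)|\le C\int\min\{1,(\varepsilon t)^n\}(1+t)^{-a}\,d\beta(t)\le C\varepsilon^{a+1}.$$
By the explicit formula for $h$, the left side equals $\varepsilon^{p-1}/(1-\varepsilon)+\mathcal O(\varepsilon^n)$. Hence $p\ge a+2$. ∎

### Proofs from Section 4

**Proof of Theorem 4.1.** *Step 1: the multiplier.* For $0\le t<j_1$, the process $e^{t^2s}A(t\|B_s\|)$ is a martingale, and $A(t\|\cdot\|)$ has a positive minimum on the unit ball. We stop at $\min\{s,S_1\}$ and apply first Fatou's lemma and then dominated convergence. This gives $\mathbb Ee^{t^2S_1}=1/A(t)$, so that
$$\mathbb Ee^{t^2S_k}=A(t)^{-k},\qquad0\le t<j_1.\tag{4}$$
In particular, $S_k$ has all moments, and $0\le m_k(t)\le C(1+t)^{-2-(k-2)a}$. By Lemma 2.2 and differentiation under the integral in its proof, $-\Psi_k\in\mathrm{CP}_1(\mathbb R^d)$ has the stated smoothness.

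Next, write
$$T_k(t)=\mathbb E\Big[\frac{e^{t^2S_k}}{\Gamma(a)}\int_{t^2S_k}^\infty v^{a-1}e^{-v}\,dv\Big].$$
Together with (4), this shows $m_k\le1$ on $[0,j_1)$. The maximum of $|J_\nu|$ on $[0,\infty)$ is attained at some $t_0\in(0,j_1)$, see [21, §15.31]. Moreover, $m_k$ is a constant multiple of
$$J_\nu(t)^k\cdot t^{d-1-k\nu}\cdot t^{2-2a}T_k(t),$$
and the last two factors are nonincreasing. Hence $m_k(t)\le m_k(t_0)\le1$ for $t\ge t_0$, which proves iii).

For integer $a$, we have $T_k(t)=\sum_{l<a}t^{2l}\,\mathbb ES_k^l/l!$. With (4), this is the first part of iv). For $d=1$, we get $m_k(t)=(\sin t/t)^k$ and $\psi_k''(r)=\frac2\pi\int_0^\infty\cos(rt)m_k(t)\,dt=M_k(r/2)$, which gives the second part.

*Step 2: locality.* Let $p_s$ be the density of $B_s$. Direct integration gives
$$(4\pi)^a\int_0^\infty s^{a-1}p_s(x)\,ds=\frac1{\|x\|},\qquad x\in\mathbb R^{d+2}\setminus\{0\}.$$
For $\rho=(\rho_1,\dots,\rho_k)\in(0,\infty)^k$, let $S^\rho$ be defined like $S_k$, but with radius $\rho_l$ in the $l$-th step. Consider the measure
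$$H_\rho(E):=(4\pi)^a\,\mathbb E\int_{S^\rho}^\infty s^{a-1}1_E(B_s)\,ds.$$
It has a density with $0\le h_\rho(x)\le1/\|x\|$. The upper bound is attained for $\|x\|>\sum_l\rho_l$, because $B$ does not enter this region before $S^\rho$.

By the strong Markov property and rotation invariance, the durations and displacements of the $k$ steps are mutually independent. The $l$-th displacement has the uniform distribution $\sigma_{\rho_l}$ on the sphere of radius $\rho_l$. Therefore
$$h_\rho=(4\pi)^a\int_0^\infty\mathbb E\big[(s+S^\rho)^{a-1}\big]\;\sigma_{\rho_1}*\dots*\sigma_{\rho_k}*p_s\;ds.\tag{5}$$
For $\rho=\mathbf 1:=(1,\dots,1)$, insert
$$(\sigma_1^{*k}*p_s)(x)=\frac{|\mathbb S^{d+1}|}{(2\pi)^{d+2}}\int_0^\infty A(\|x\|t)\,A(t)^ke^{-st^2}t^{2a}\,dt.$$
Since $\int_0^\infty\mathbb E[(s+S_k)^{a-1}]e^{-st^2}ds=\Gamma(a)t^{-2a}T_k(t)$ and $m_k\in L^1$, Fubini's theorem and (3) yield
$$\|x\|\,h_{\mathbf 1}(x)=\psi_k'(\|x\|).$$
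Thus $0\le\psi_k'\le1$, and $\psi_k'=1$ on $[k,\infty)$. This proves i).

*Step 3: convexity.* Increasing the last radius $\rho_k$ increases $S^\rho$ along every path, and so decreases $h_\rho$. By (5), $h_\rho$ is symmetric in $\rho_1,\dots,\rho_k$. Hence it is nonincreasing in every radius.

Brownian scaling gives $c\,h_{c\rho}(cx)=h_\rho(x)$. For $c\ge1$ and almost every $x$, it follows that
$$\psi_k'(c\|x\|)=c\|x\|\,h_{\mathbf 1}(cx)\ge c\|x\|\,h_{c\mathbf 1}(cx)=\psi_k'(\|x\|).$$
As $\psi_k'$ is continuous, it is nondecreasing, and $\Psi_k$ is convex. ∎

### Proofs from Section 5

**Proof of Theorem 5.1.** *Step 1: optimality.* Let $\Psi$ be a $(2,0)$-smoothing. After adding a constant, the even function $g:=\Psi-\Psi_2$ vanishes outside the ball of radius $2$.

By Lemma 2.2, $\Delta\Psi$ is the Fourier transform of a finite positive measure. In polar coordinates $\omega=t\xi$, this measure has the density
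$$d\,b_d\,m_2(t)+t^{2a}E_\xi(t)\ge0,\qquad E_\xi(t):=-\frac{|\mathbb S^{d-1}|}{(2\pi)^d}\,\hat g(t\xi).\tag{6}$$
Each $E_\xi$ is even and entire of type at most $2$, and $t^{2a}E_\xi\in L^1$ for almost every $\xi$. Since $m_2(j_l)=0$, we have $E_\xi(j_l)\ge0$. Theorem 2.1 gives
$$d\operatorname{Lip}(\nabla\Psi)\ge\Delta\Psi(0)=\Delta\Psi_2(0)+\mathbb E\sum_lw_lj_l^{2a}E_\xi(j_l)\ge\Delta\Psi_2(0)=d\operatorname{Lip}(\nabla\Psi_2).$$

*Step 2: uniqueness.* In case of equality, $E_\xi(j_l)=0$ for all $l$ and almost every $\xi$. By (6), these zeros are at least double, so $E_\xi/A^2$ is entire.

The function $z^{2a}E_\xi(z)$ is the Fourier transform of a continuous function supported in $[-2,2]$. It is therefore $o(e^{2|\operatorname{Im}z|})$ as $|z|\to\infty$. On the circles $|z|=\pi(l+a/2)$ with large $l$, Hankel's expansion [21, §7.21] gives $|A(z)|\ge c|z|^{-a}e^{|\operatorname{Im}z|}$. The maximum principle now shows $E_\xi/A^2=0$, so $g=0$.

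*Step 3: the value.* We have to prove $\int_0^\infty m_2=\kappa_d$. The function
$$G_s(t):=\mathbb E\big[\cos(t\langle B_s,e_1\rangle)\,1_{\{s<S_2\}}\big]$$
is even and entire of type at most $2$. As in (5),
$$e^{-st^2}-G_s(t)=A(t)^2\,\mathbb E\big[e^{-(s-S_2)t^2}1_{\{S_2\le s\}}\big]\ge0,$$
and consequently
$$m_2(t)=\frac{t^{2a}}{\Gamma(a)}\int_0^\infty s^{a-1}\big(e^{-st^2}-G_s(t)\big)\,ds.$$
Thus $t^{2a}G_s\in L^1$ for almost every $s$, and $G_s(j_l)=e^{-sj_l^2}$. We apply Theorem 2.1 to $G_s$ and integrate over $s>\varepsilon^2$. With $\Theta(t):=\Gamma(a)^{-1}\int_{t^2}^\infty v^{a-1}e^{-v}dv$, monotone convergence gives
$$\int_0^\infty m_2\,dt=\lim_{\varepsilon\to0}\Big(\int_0^\infty\Theta(\varepsilon t)\,dt-\sum_lw_l\,\Theta(\varepsilon j_l)\Big).$$
Hankel's expansion yields $j_l=\pi(l+\frac{a-1}2)+\mathcal O(l^{-1})$ and $w_l=\pi+\mathcal O(l^{-2})$. Dropping the error term of $j_l$ changes the sum by $\mathcal O(\varepsilon\log\frac1\varepsilon)$. The midpoint rule then gives
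$$\pi\sum_l\Theta(\varepsilon j_l)=\int_{\pi a/2}^\infty\Theta(\varepsilon t)\,dt+o(1).$$
Since $\Theta(0)=1$, the limit equals $\kappa_d$.

*Step 4: the bounds.* For $\nu\ge\frac12$, the function $q(t):=\frac{\pi t}2(J_\nu(t)^2+Y_\nu(t)^2)$ is completely monotone [14]. The phase $\theta$ of $J_\nu+iY_\nu$, with $\theta(0+)=-\frac\pi2$, satisfies $\theta'=1/q$ and $\theta(t)=t-\frac{\pi a}2+o(1)$.

Put $\zeta(x):=\theta^{-1}(\pi x-\frac\pi2)$. Then $\zeta(l)=j_l$, $\zeta(\frac12)=y_{\nu,1}$ and $\zeta'=\pi q(\zeta)$. The Wronskian identity gives $\zeta'(l)=w_l$. From $\zeta''=\pi^2(qq')(\zeta)\le0$ and $\zeta'''=\pi^3(q^2q''+qq'^2)(\zeta)\ge0$, we obtain
$$\zeta(l+1)-\zeta(l)\le w_l\le\zeta(l+\tfrac12)-\zeta(l-\tfrac12).$$
Summation over $l$ proves $y_{\nu,1}\le\kappa_d\le j_1-\frac\pi2$. Both zeros are $\nu+\mathcal O(\nu^{1/3})$ by [21, §15.83], and $b_d=\sqrt{2/(\pi d)}\,(1+\mathcal O(1/d))$. ∎

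### Proofs from Section 6

We begin with two reductions. Both $\Lambda_d(\delta)$ and $\Lambda_d^{\rm cvx}(\delta)$ are nonincreasing in $\delta$. By restriction to a subspace, they are nondecreasing in $d$.

It suffices to treat sequences along which $y$ is bounded. Indeed, if $y\to\infty$, the upper bound follows from Theorem 5.1, and the lower bound follows by comparison with a fixed, arbitrarily large $y$. For bounded $y$, replacing $d$ by $d\pm1$ changes the asserted expression by a factor $1+o(1)$. So we may also assume that $d$ is even.

All limits below are taken along such a sequence, and the constants $C$ are uniform along it. Set
$$\lambda:=\log\frac1\delta,\qquad\eta_0:=dy,\qquad\gamma:=\frac{\operatorname{Ti}_2(1/y)}\pi=\frac1\pi\int_{\eta_0}^\infty\arctan\frac ds\,\frac{ds}s,\qquad X:=\sqrt\nu\,e^{-\gamma}.$$
Then $X^2\asymp\eta_0\asymp\lambda\to\infty$, and the asserted value is $2X/\sqrt\pi$. The function
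$$\phi(\eta):=\frac12\int_0^{|\eta|}\arctan\frac ds\,ds=\frac14\int_0^d\log\Big(1+\frac{\eta^2}{s^2}\Big)ds$$
is $\frac\pi4$-Lipschitz and satisfies $\phi(\eta_0)=\lambda$. We also need
$$N(z):=\prod_{k=1}^\nu\frac{2k}{2k+z}=\frac{\Gamma(1+z/2)\Gamma(\nu+1)}{\Gamma(\nu+1+z/2)},\qquad U(z):=\exp\Big(\frac1\pi\int_{\eta_0}^\infty\arctan\frac zs\,\arctan\frac ds\,ds\Big).$$
The function $U$ is analytic for $\operatorname{Re}z>0$. It extends continuously to $\operatorname{Re}z\ge0$, because the integrand has only logarithmic singularities. Note that $|N|=|\mathcal K|$ on the imaginary axis. The purpose of $U$ is to raise this modulus to about $\delta$ wherever it is smaller.

**Lemma A.1.** *For $x\ge0$ and $\eta\in\mathbb R$, the following holds.*

i) $e^{-\phi(\eta)}\le|N(i\eta)|\le C(1+|\eta|)e^{-\phi(\eta)}$.

ii) $|U(i\eta)|=e^{(\phi(\eta)-\lambda)_+}$ *and* $1\le|U(x+i\eta)|\le Ce^{\gamma x}(1+|\eta|)^{x/4}e^{(\phi(\eta)-\lambda)_+}$.

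iii) *Locally uniformly, $e^{-\gamma z}U(z)\to1$ and $X^zN(z)U(z)\to\Gamma(1+z/2)$.*

iv) *There is a random variable $\varrho\in(0,1]$ with*
$$\mathbb E\varrho^p=\frac{N(p-1)\,U(p+4)}{N(-1)\,U(4)}\qquad\text{for }\operatorname{Re}p>-1.$$

*Proof.* i) The sum $-\log|N(i\eta)|=\frac12\sum_{k\le\nu}\log(1+\eta^2/(2k)^2)$ lies between the integrals of $\frac14\log(1+\eta^2/s^2)$ over $[2,d]$ and over $[0,d]$. The integral over $[0,2]$ is at most $1+\log(1+|\eta|)$.

ii) For $x>0$,
$$\operatorname{Re}\arctan\frac{x+i\eta}s=\frac\pi2-\frac12\arctan\frac{s+\eta}x-\frac12\arctan\frac{s-\eta}x\in\Big[0,\frac\pi2\Big].$$
This tends to $\frac\pi21_{\{s<|\eta|\}}$ as $x\to0$, for $s\ne|\eta|$. The identity and the lower bound follow.

For the upper bound, split the integral at $\eta_1:=\max\{\eta_0,|\eta|+1\}$. The part $s\le\eta_1$ contributes at most $\phi(\eta_1)-\lambda\le(\phi(\eta)-\lambda)_++1$ to $\log|U|$. For $s\ge\eta_1$, the displayed real part is at most $xs/(s^2-\eta^2)$. This part therefore contributes at most
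$$\gamma x+\frac x2\int_{\eta_1}^\infty\Big(\frac s{s^2-\eta^2}-\frac1s\Big)ds\le\gamma x+\frac x4\log(1+|\eta|).$$

iii) We have $\log U(z)=\gamma z+\mathcal O(|z|^3\eta_0^{-2})$ for $|z|\le\eta_0/2$, and $\nu^{z/2}N(z)\to\Gamma(1+z/2)$.

iv) Differentiation in $d$ shows that $\frac1\pi\int_0^\infty\frac{s\arctan(d/s)}{s^2+z^2}ds=\frac12\int_0^d\frac{ds}{z+s}$. Hence $-\frac d{dp}\log\big(N(p-1)U(p+4)\big)$ is the Laplace transform of
$$u\mapsto\Big[\sum_{k=1}^\nu e^{-(2k-1)u}-\frac12\int_0^de^{-(s+4)u}ds\Big]+\frac{e^{-4u}}\pi\int_0^{\eta_0}\sin(su)\arctan\frac ds\,ds.$$
The bracket is nonnegative, by comparison on the intervals $[2k-2,2k]$. The sine integral is nonnegative, because $\arctan(d/s)$ is positive and decreasing.

The quotient in iv) is thus of the form $e^{-f}$ with a Bernstein function $f$, and so is completely monotone on $[0,\infty)$. Bernstein's theorem provides $\varrho$. The identity extends to $\operatorname{Re}p>-1$, since the Laplace transform of a positive measure is singular at its abscissa of convergence. ∎

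**Proof of Theorem 6.1, lower bound.** Take $(1,\delta)$-smoothings along the sequence. Averaging over the orthogonal group increases neither the tolerance nor the Lipschitz constant. So we may assume that they are radial, with $h$ and $\beta$ as in (2). Let $L$ be the mass of $\beta$, and suppose that $L/X\to\ell<\infty$ along a subsequence. We must show $\ell\ge2/\sqrt\pi$.

*Step 1: Mellin transform.* We have $|h|\le L$, and $|rh(r)-1|\le\delta$ for $r\ge1$. For a standard Gaussian vector $Z$ in $\mathbb R^{d+2}$, it follows that
$$\int e^{-r^2t^2/2}d\beta(t)=\mathbb Eh(r\|Z\|)=\mathcal O(\min\{1,1/r\}).$$
Integrating against $r^{x-1}dr$ shows $\int t^{-x}d\beta<\infty$ for $0<x<1$. By (1) and Fubini's theorem,
$$H(z):=z\int_0^\infty h(r)r^{z-1}dr=\mathcal K(z)\int t^{-z}d\beta(t),\qquad0<\operatorname{Re}z<1.\tag{7}$$
The right side is continuous up to $\operatorname{Re}z=0$. The function
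$$H_0(z):=z\int_0^1h(r)r^{z-1}dr+\frac z{1-z}$$
is meromorphic for $\operatorname{Re}z>0$. The difference $H-H_0=z\int_1^\infty(h(r)-\frac1r)r^{z-1}dr$ is analytic for $\operatorname{Re}z<1$ and bounded by $\delta|z|/(1-\operatorname{Re}z)$.

*Step 2: maximum principle.* By Step 1, the function
$$G(z):=\frac{(1-z)H_0(z)}{(1+z)^2N(z)U(z)}$$
is analytic in the right half-plane and continuous on its closure. It grows at most polynomially: $1/N$ is a polynomial, $|U|\ge1$, and we can use (7) for $\operatorname{Re}z\le\frac12$ and the definition of $H_0$ for $\operatorname{Re}z\ge\frac12$.

On the imaginary axis, $|H_0|\le L|N|+\delta|z|$, while $|NU|\ge\max\{|N|,\delta\}$ by Lemma A.1. The Phragmén–Lindelöf principle gives $|G|\le L+1$ on the half-plane.

By Montel's theorem, $G/X\to g$ locally uniformly along a subsequence, where $g$ is analytic and $|g|\le\ell$. Since $G(1)=1/(4N(1)U(1))$, Lemma A.1 iii) gives $4g(1)=2/\sqrt\pi$.

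*Step 3: the limit measure.* Let $\tilde\beta$ be the image of $\beta/X$ under $t\mapsto t/(2\sqrt\nu X)$. Multiply (7) by $X^{z-1}$, and use $\mathcal K(z)\sim(2\sqrt\nu)^z\Gamma(1+z/2)$ and Lemma A.1 iii). We obtain
$$\int v^{-z}d\tilde\beta(v)\to\frac{(1+z)^2}{1-z}\,g(z),\qquad0<\operatorname{Re}z<1.$$
Along a further subsequence, $\tilde\beta$ converges vaguely on $(0,\infty)$ to a positive measure $\beta_\infty$ of mass at most $\ell$. The integrals above converge to $\int v^{-z}d\beta_\infty$. Indeed, $v^{-z}$ vanishes at infinity, and the bound at a real exponent in $(\operatorname{Re}z,1)$ gives uniform integrability at zero.

For $\sigma:=\beta_\infty-\frac2{\sqrt\pi}1_{(0,1)}\,dv$, we thus have
$$\int v^{-z}d\sigma=\Sigma(z):=\frac{(1+z)^2g(z)-4g(1)}{1-z},\qquad0<\operatorname{Re}z<1.$$
The function $\Sigma$ is analytic for $\operatorname{Re}z>0$ and is $\mathcal O(|z|)$ for $\operatorname{Re}z\ge\frac12$.

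Let $f\in\mathcal C_c^\infty(0,1)$. Its Mellin transform satisfies $|\tilde f(z)|\le C\vartheta^{\operatorname{Re}z}|z|^{-3}$ on this half-plane, with some $\vartheta<1$. Mellin inversion and a shift of the contour give
$$\int f\,d\sigma=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\tilde f(z)\Sigma(z)\,dz\qquad\text{for all }x\ge\tfrac12.$$
Letting $x\to\infty$, we see that $\sigma$ vanishes on $(0,1)$. Hence $\ell\ge\beta_\infty((0,1))=2/\sqrt\pi$. ∎

**Proof of Theorem 6.1, upper bound.** We write $p=x+i\eta$. We use the consequence of Stirling's formula that $|\Gamma(\zeta+c)/\Gamma(\zeta)|\asymp|\zeta|^c$ for bounded real $c$, uniformly when $\zeta$ and $\zeta+c$ have real part at least $\frac12$.

*Step 1: a profile and a cutoff.* Fix $\varepsilon>0$. Choose a smooth probability density $\varphi$ that vanishes on $(-\infty,0]$, is a positive multiple of $e^{-2s}$ for large $s$, and satisfies $\int e^s\varphi\,ds\le1+\varepsilon$. From now on, constants may depend on $\varphi$.

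Since $\varphi'+2\varphi\in\mathcal C_c^\infty$, the Laplace transform $P(p):=\int e^{-ps}\varphi(s)\,ds$ is meromorphic, has only a simple pole at $-2$, and decays faster than any power in vertical strips. The function $m_\infty(v):=\int_{\log v}^\infty\varphi\,ds$ satisfies
$$m_\infty(v)\ge c\min\{1,v^{-2}\},\qquad-p\int_0^\infty m_\infty(v)v^{-p-1}dv=P(p)\quad(-2<x<0).\tag{8}$$
Let $\chi(p)$ be the multiple of $\int_{-\eta_0}^{\eta_0}e^{(p-is)^2}ds$ with $\chi(0)=1$. It is entire, and the integral over all of $\mathbb R$ equals $\sqrt\pi$ for every $p$. Gaussian tail bounds and the Lipschitz property of $\phi$ give
$$|\chi(p)|\le Ce^{-(\phi(\eta)-\lambda)_+},\qquad|\chi(p)-1|\le Ce^{-(\lambda-\phi(\eta))_+}\qquad(|x|\le3).\tag{9}$$

*Step 2: a positive spectral density.* For $|x|\le3$, put
$$Q(p):=a^p\,\frac{\Gamma(a-p/2)}{\Gamma(a+p/2)}\;e^{-\gamma p}\,\frac{U(p+4)}{U(4)}\;\chi(p).$$
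Then $Q(0)=1$. By Lemma A.1 and (9), $Q\to1$ locally uniformly and $|Q(p)|\le C(1+|\eta|)^5$. Define the real function
$$m(v):=m_\infty(v)+\frac1{2\pi i}\int_{\operatorname{Re}p=-1/2}P(p)\,\frac{1-Q(p)}p\,v^p\,dp.$$
For $v\le1$, move the contour to $\operatorname{Re}p=1$. For $v\ge1$, move it to $\operatorname{Re}p=-3$; the residue at $-2$ is $o(1)v^{-2}$. Dominated convergence yields $|m(v)-m_\infty(v)|\le o(1)\min\{1,v^{-2}\}$. By (8), eventually $m\ge0$. Moreover,
$$-p\int_0^\infty m(v)v^{-p-1}dv=P(p)Q(p),\qquad-2<x<0.$$
With $T:=2ae^{-\gamma}$, set
$$F(r):=b_d\,r\int_0^\infty A(rt)\,m(t/T)\,dt.$$
Then $F(r)/r$ has the form (2), with mass
$$b_dT\,P(-1)Q(-1)\le(1+\varepsilon+o(1))\,\frac{2X}{\sqrt\pi}.\tag{10}$$

*Step 3: approximate locality.* By (1), for $-1<x<0$,
$$-p\int_0^\infty F(r)r^{p-1}dr=\frac{b_d\mathcal K(1+p)}{1+p}\,T^{-p}P(p)Q(p)=\Phi(p)\chi(p),$$
where
$$\Phi(p):=P(p)\,\frac{N(p-1)\,U(p+4)}{N(-1)\,U(4)}.$$
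Let $F_0$ be the distribution function of $\varrho e^{-S}$, where $\varrho$ is as in Lemma A.1 iv) and $S$ is independent of $\varrho$ with density $\varphi$. Then $F_0$ is nondecreasing, $F_0(0)=0$, and $F_0=1$ on $[1,\infty)$. Also $\Phi(p)=-p\int_0^\infty F_0(r)r^{p-1}dr$ for $-1<x<0$. Mellin inversion and the rapid decay of $P$ give
$$(F-F_0)'(r)=\frac1{2\pi i}\int_{\operatorname{Re}p=-1/2}\Phi(p)\,(\chi(p)-1)\,r^{-p-1}dp.\tag{11}$$
For $-\frac32\le x\le2$, the estimate for Gamma quotients shows
$$\Big|(1+p)\frac{N(p-1)}{N(-1)}\Big|\le C(1+|\eta|)^3\,a^{-x/2}\,|N(i\eta)|.$$
In this strip we also have $a^{-x/2}e^{\gamma x}\asymp X^{-x}\le C\lambda$. The exponential factors from Lemma A.1 i), ii) and (9) multiply to
$$e^{-\phi}\,e^{(\phi-\lambda)_+}\,e^{-(\lambda-\phi)_+}=e^{-\lambda}=\delta.$$
Consequently,
$$|(1+p)\,\Phi(p)\,(\chi(p)-1)|\le C\lambda\delta\,(1+|\eta|)^{-2},\qquad-\tfrac32\le x\le2.$$
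In (11), move the contour to $\operatorname{Re}p=2$ if $r\ge1$. If $r\le1$, move it to $\operatorname{Re}p=-\frac32$, which picks up a residue of size $\mathcal O(\lambda\delta)$ at $-1$. We conclude that
$$|(F-F_0)'(r)|\le\delta_1(1+r^2)^{-3/2},\qquad\delta_1:=C\lambda\delta.\tag{12}$$

*Step 4: convexity.* Define $\psi$ by $\psi(0)=0$ and
$$\psi'(r):=F(r)+\frac{\delta_1r}{\sqrt{1+r^2}}.$$
The function $(1+r^2)^{-1/2}$ is a mixture of Gaussians, so it has the form (2) with mass one. Hence $\Psi:=\psi(\|\cdot\|)$ satisfies $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$, and $\operatorname{Lip}(\nabla\Psi)$ obeys the bound (10).

By (12), $\psi'-F_0$ is nondecreasing with values in $[0,2\delta_1]$. Therefore $\Psi$ is a convex $(1,2\delta_1)$-smoothing.

Finally, we run the construction with $\delta/\lambda^2$ in place of $\delta$. The resulting tolerance is eventually at most $\delta$, while $y$ and $X$ change only by factors $1+o(1)$. As $\varepsilon$ was arbitrary, $\Lambda_d^{\rm cvx}(\delta)\le(1+o(1))\,2X/\sqrt\pi$. Together with the lower bound and $\Lambda_d\le\Lambda_d^{\rm cvx}$, this proves the theorem. ∎

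### Proofs from Section 7

**Proof of Corollary 7.1.** Integrating (3) gives
$$\Psi_2(x)-\Psi_2(0)=d\,b_d\,\mathbb E\int_0^\infty\big(1-\cos(t\langle x,\xi\rangle)\big)\,m_2(t)\,\frac{dt}{t^2}.$$
With $1=m_2(0)$ in place of $m_2(t)$, the right side equals $\|x\|$. Hence, for $R\ge0$,
$$\mathcal D_{K_R}^2(\mu,\mu')=d\,b_d\,\mathbb E\int_0^\infty|\hat\mu(t\xi)-\hat\mu'(t\xi)|^2\,m_2(Rt/2)\,\frac{dt}{t^2}.$$
Since $0<m_2\le1$ almost everywhere, $\mathcal D_{K_R}$ is a metric bounded by $\mathcal D_{K_0}$.

By Theorem 4.1 i), $K_0(x,y)-K_R(x,y)=g(x-y)$, where $g$ vanishes outside the open ball of radius $R$ and satisfies $0\le g\le R$ and $\|\nabla g\|\le1$. The remaining estimates follow by integration, using Young's inequality for the last one. ∎
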